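# Optimal Guarantees for Sufficiency–Necessity Subset Search in Visual Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search-based visual attribution selects $k$ of $n$ image regions to maximize a score that rewards both sufficiency and necessity. For a partition-dominant score with residual $\varepsilon$, Gu et al. prove that PhaseWin attains about $(1-1/\mathrm e)(\mathrm{OPT}_k-k\varepsilon)$, at a cost proportional to $n$ times the number of blocks. We remove the factor $1-1/\mathrm e$ and the dependence on the number of blocks. Under a weaker assumption, a deterministic search with $O(n/\delta)$ evaluations attains $\mathrm{OPT}_k-(1+\delta)\min(k,n-k)\varepsilon$ for every $k$. The leading constant is optimal among algorithms with subexponentially many evaluations. For the area under the score curve, the optimal loss is asymptotically $n\varepsilon/4$, again at linear cost. Finally, we place the partition structure on the model response instead of the score. The optimal ratio is then exactly $1/2$, and a near-linear number of evaluations suffices to approach it.

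## 1 Introduction

Visual attribution explains a prediction by naming the image regions on which it depends. Search-based methods do this by masking regions and querying the model. If $G(X)$ is the response when only the regions $X\subseteq U$ are visible, they maximize the two-sided score [1–3]

$$F(X)=G(X)+G(U)-G(U\setminus X). \tag{1}$$

The first term measures sufficiency, and the remaining difference measures necessity.

Gu et al. [1] analyze this problem when $F$ is a submodular function of $q$ semantic blocks plus a residual with marginal gains in $[0,\varepsilon]$. Their main theorem states that PhaseWin returns $k$ regions with

$$F(S_k^{\rm PW})\ge C_k\,(\mathrm{OPT}_k-k\varepsilon). \tag{2}$$

Here $C_k\le 1-(1-1/k)^k$, and $C_k$ tends to $1-1/\mathrm e$ for the best parameters. With a fixed window, their bound on the number of evaluations is $O((q+1)n)$.

This analysis has two limitations. The first concerns accuracy. It never uses the complement symmetry of (1), and we show that this symmetry makes the factor $C_k$ unnecessary. The second concerns scope. The same symmetry forces every block to be a single region (Proposition 1). Thus $q=n$, the stated cost bound is quadratic, and blocks of redundant regions are excluded.

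Our contributions address both points.

- **Coefficient one at linear cost.** Under a weaker assumption than that of [1], we replace (2) by $\mathrm{OPT}_k-(1+\delta)\min(k,n-k)\varepsilon$, using $O(n/\delta)$ evaluations. We prove a matching lower bound on the loss.
- **Optimal AUC.** Under the same assumption, the best additive loss for a full ordering is asymptotically $n\varepsilon/4$.
- **Blocks of any size.** When $G$ carries the partition structure, we obtain ratio $1/2-\delta$ for $F$ and show that exceeding $1/2$ takes exponentially many evaluations. No alignment between $F$ and $G$ is assumed.

The paper is theoretical and reports no experiments.

## 2 Related Work

### 2.1 Search-based Attribution

LIMA [2] and VPS [3] order regions greedily. PhaseWin [1] accelerates this search and is the closest earlier work. Its authors also observe that (1) is submodular only when it is modular. Lemma 1 below is a quantitative form of their observation. A follow-up [4] searches for top-$k$ masks by cross-entropy sampling and gives a finite-budget recovery analysis. We know of no worst-case improvement of (2).

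### 2.2 Submodular Maximization

For monotone submodular functions, the optimal ratio is $1-1/\mathrm e$ [5, 6], and it can be approached with linearly many evaluations [7, 8]. The greedy guarantee under additive violations of submodularity has the same leading factor [9]. Any improvement of this factor in (2) must therefore use the form (1).

If $G$ is monotone submodular, then $G\le F\le 2G$, so greedy search on $G$ has ratio at least $(1-1/\mathrm e)/2\approx0.316$ for $F$. In this case $F$ is submodular plus supermodular. The curvature bound of Bai and Bilmes [10] for such sums becomes zero once a useful region has a duplicate. Mitra et al. [11] maximize a continuous submodular function plus a concave function, but their guarantees concern fractional solutions.

### 2.3 Techniques

Lemma 2 adapts Shapley's marginal-vector argument [12]. Algorithm 1 is Minoux's lazy greedy [13] with a tolerance, in the spirit of threshold search [14]. Our AUC analysis uses integrated gradients [15] as a non-oblivious search direction, an idea related to [16].

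Lemma 3 combines inequalities from [17] and [18]. Mirror ascent for submodular objectives appears in [19], and adding a submodular and a concave gradient appears in [11]. The new point is that the fractional necessity term cancels, so it never has to be rounded. The lower bounds use the planting method of [20, 21]. The matroids in Theorem 5 are duals of those used in [20].

## 3 Method

### 3.1 Problem Setup

Let $|U|=n\ge2$, and write $\bar X=U\setminus X$ and $\Delta_h(e\mid X)=h(X+e)-h(X)$. For a vector $c$, put $c(X)=\sum_{e\in X}c_e$. We normalize $G(\varnothing)=0$, as the assumptions of [1] also require. Then $F(\varnothing)=0$ and

$$F(X)+F(\bar X)=F(U),\qquad \Delta_F(e\mid X)=\Delta_F(e\mid \bar X-e)\quad(e\notin X). \tag{3}$$

Define

$$w_e=F(\{e\}),\qquad m_k=\min(k,n-k),\qquad \mathrm{OPT}_k=\max_{|X|=k}F(X).$$

For monotone $F$, the last quantity is also the maximum over $|X|\le k$. An ordering $\pi$ has prefixes $P_k^\pi$ and value $\mathrm{AUC}(\pi)=\frac1n\sum_{k=1}^nF(P_k^\pi)$. The best such value is $\mathrm{AUC}^\star$.

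Following [1], $F$ is *partition-dominant* if

$$F(X)=\Phi(B(X))+R(X),\qquad 0\le\Delta_R\le\varepsilon<\kappa_1\underline\Delta_\Phi .$$

Here $B(X)$ is the set of blocks met by $X$ in a partition of $U$ into $q$ nonempty blocks. The function $\Phi$ is monotone submodular, with least marginal gain $\underline\Delta_\Phi$. Both $\Phi$ and $R$ vanish at $\varnothing$, and $\kappa_1\in(0,1]$ is the selection ratio of PhaseWin.

For $x\in[0,1]^U$, the notation $X\sim x$ means that $X$ contains each $e$ independently with probability $x_e$. The multilinear extension of $h$ is $\tilde h(x)=\mathbb E\,h(X)$, and

$$\partial_e\tilde h(x)=\mathbb E[h(X+e)-h(X-e)].$$

List $U$ as $e_1,\dots,e_n$ by nonincreasing $x_e$, breaking ties in a fixed way. The *deletion vector* $d_h(x)$ has coordinates

$$d_h(x)_{e_j}=\Delta_h(e_j\mid\{e_{j+1},\dots,e_n\}).$$

### 3.2 Search Algorithms

The first algorithm scans the regions once and afterwards rescores only the leading candidate.

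**Algorithm 1: lazy search with tolerance $\eta>0$.**

1. Set $S=\varnothing$ and $c_e=w_e$ for all $e$.
2. While $S\ne U$, choose $e\notin S$ with the largest key $c_e$ and evaluate $g=\Delta_F(e\mid S)$. If $g\ge c_e-\eta$, add $e$ to $S$ and leave its key unchanged. Otherwise set $c_e=g$.
3. Return the order of insertion.

Let $\pi$ be its output on $F$ and $\pi'$ its output on $-F$. Define $S_k=P_k^\pi$ for $k\le n/2$, and $S_k=U\setminus P_{n-k}^{\pi'}$ for $k>n/2$.

The second algorithm queries $G$. It estimates sufficiency on a random mask and necessity along a sorted deletion path.

**Algorithm 2: insertion–deletion ascent, for $1\le k<n$ and $0<\delta\le1$.**

1. Starting from $Z=\varnothing$, scan $U$ and add $e$ whenever $\Delta_G(e\mid Z)\ge G(Z)/k$. Put $\Gamma=G(Z)$. If $\Gamma=0$, return any $k$-set.
2. Put $\tau=8\Gamma/(\delta k)$. Starting from $A=\varnothing$, scan $U$ and add $e$ whenever $\Delta_G(e\mid A)\ge\tau$. Define $H(X)=G(A\cup X)$.
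3. Put $x_1=(k/n)\mathbf 1$, $\gamma=\delta/(4\tau)$ and $T=\lceil80\delta^{-3}\ln(n/k)\rceil$. For $t=1,\dots,T$, draw $X\sim x_t$ and set
$$v_{t,e}=H(X+e)-H(X-e)+d_H(x_t)_e,$$
$$x_{t+1,e}=\min\{1,\ a_t\,x_{t,e}\exp(\gamma v_{t,e})\},$$
where $a_t>0$ makes the coordinates sum to $k$.
4. Choose $t$ uniformly from $\{1,\dots,T\}$ and round $x_t$ to a $k$-set $Y$ by randomized pipage rounding. Return a uniformly random $k$-subset of $A\cup Y$.

### 3.3 Theoretical Guarantees

**Assumption 1 (Additive diminishing returns).** The score (1) satisfies $\Delta_F(e\mid Y)\le\Delta_F(e\mid X)+\varepsilon$ whenever $X\subseteq Y$ and $e\notin Y$.

Partition dominance implies Assumption 1, because $\Phi\circ B$ is submodular. Assumption 1 requires no monotonicity, block gap or condition on a candidate pool.

**Proposition 1 (Blocks are singletons).** *If the score (1) is partition-dominant, then $q=n$. Moreover, $w_{\min}:=\min_e w_e>\varepsilon$, and every marginal gain of $F$ is at least $w_{\min}/2$.*

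**Target-cardinality approximation.** Our main theorem strengthens both the approximation bound and the complexity bound of [1].

**Theorem 1 (Coefficient one at linear cost).** *Under Assumption 1, each run of Algorithm 1 makes at most $(2+\varepsilon/\eta)n$ evaluations. For every $k$,*

$$F(P_k^\pi)\ge \mathrm{OPT}_k-\min\{k(\varepsilon+\eta),\,2(n-k)\varepsilon\}, \tag{4}$$

$$F(S_k)\ge \mathrm{OPT}_k-m_k(\varepsilon+\eta). \tag{5}$$

*If $F$ is partition-dominant, the choice $\eta=\delta w_{\min}/2$ needs no knowledge of $\varepsilon$. It uses at most $(2+2/\delta)n$ evaluations per run and gives*

$$F(S_k)\ge\frac{\mathrm{OPT}_k-m_k\varepsilon}{1+\delta}. \tag{6}$$

For $\varepsilon>0$, taking $\eta=\delta\varepsilon$ gives the bound in the abstract. For $\varepsilon=0$, the ordering $\pi$ is exactly optimal by (4).

The same analysis applies to PhaseWin itself. Let $g_i$ be its $i$-th accepted gain. The conditions imposed in [1] are as follows. At step $i$, every unselected and undeleted region has gain at most $g_i/\kappa_1$. Every region deleted at that step has gain at most $\rho_{\rm del}g_i$.

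**Corollary 1 (PhaseWin).** *If $F$ is monotone and satisfies Assumption 1, these conditions imply*

$$F(S_k^{\rm PW})\ge\frac{\kappa_1}{1+\kappa_1k\rho_{\rm del}}\,(\mathrm{OPT}_k-k\varepsilon).$$

For $\kappa_1=1-o(1)$ and $\rho_{\rm del}=o(1/k)$, this coefficient is $1-o(1)$, where [1] obtains $1-1/\mathrm e-o(1)$.

**Full-order AUC.** Averaging (4) gives a loss of about $n\varepsilon/3$. A randomized algorithm, described in Appendix B.2, does better.

**Theorem 2 (AUC guarantee).** *Under Assumption 1, given $\varepsilon$ and $\delta\in(0,1]$, an algorithm with $O(n/\delta^3)$ evaluations returns an ordering $\pi$ with*

$$\mathbb E\,\mathrm{AUC}(\pi)\ge\mathrm{AUC}^\star-\Big(\big(\tfrac14+4\delta\big)n+\tfrac52\sqrt n\Big)\varepsilon .$$

*Remark.* Suppose the alignment condition of [1] holds: $\lambda_1G+b_1\le F\le\lambda_2G+b_2$, with $\lambda_1\ge0$ and $\lambda_2>0$. Then $F(S)\ge F(O)-\ell$ implies $G(S)\ge(\lambda_1G(O)+b_1-b_2-\ell)/\lambda_2$, and likewise for averages over prefixes. Hence the factor $C_k$ also disappears from the cardinality and AUC guarantees for $G$.

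**Optimality.** The lower bounds hold already in the narrower class considered in [1].

**Theorem 3 (Matching lower bounds).** *Fix $\varepsilon>0$, $\kappa_1\in(0,1]$, $p\in(0,1)$ and $1\le k<n$. Consider a randomized algorithm with at most $Q$ evaluations of $F$ or $G$, and put $t(m)=\sqrt{2m\ln(2(Q+n)/p)}$.*

*(a) If it returns a set $S$ with $|S|\le k$, then on some partition-dominant instance, with probability at least $1-p$,*
$$F(S)\le\mathrm{OPT}_k-(m_k-t(m_k))\varepsilon .$$

*(b) If it returns an ordering $\pi$, then on some partition-dominant instance, with probability at least $1-p$,*
$$\mathrm{AUC}(\pi)\le\mathrm{AUC}^\star-\big(\lfloor n^2/4\rfloor/n-t(n/2)\big)\varepsilon .$$

*(c) A deterministic algorithm for the task in (a) with $Q\le n-2$ has unbounded additive loss, even on instances with zero residual.*

Thus the loss $m_k\varepsilon$ is asymptotically optimal when $\ln(Q+n)=o(m_k)$, and $n\varepsilon/4$ is asymptotically optimal when $\ln Q=o(n)$. Taking $p=1/(Q+n)$ gives the same conclusions in expectation.

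**Blocks of any size.** By Proposition 1, a model with nontrivial blocks needs a different hypothesis. We place the structure on the response.

**Assumption 2 (Structured response).** We have $G=\Psi+R$, where $\Psi$ is monotone submodular, $\Psi(\varnothing)=R(\varnothing)=0$ and $0\le\Delta_R\le\varepsilon$.

This allows $\Psi=\Phi\circ B$ for any partition. Assumption 1 is not required below.

**Theorem 4 (Ratio one half).** *Under Assumption 2, Algorithm 2 makes $O(\delta^{-3}n\ln(\mathrm en/k))$ evaluations of $G$ and returns a $k$-set $S$ with*

$$\mathbb E\,F(S)\ge\mathbb E\,G(S)\ge\big(\tfrac12-\tfrac32\delta\big)\mathrm{OPT}_k-2k\varepsilon .$$

**Theorem 5 (One half is optimal).** *Let $0<\delta<1$ and $n\ge6k/\delta$. Consider a randomized algorithm that makes at most $Q$ evaluations of $G$ and returns $S$ with $|S|\le k$. There is a monotone submodular $G$ such that $\mathrm{OPT}_k\ge2k-\lceil\delta k\rceil$, while $F(S)\le k$ with probability at least $1-(Q+2)2^{-\delta k}$.*

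The proofs are in Appendices A–C.

## 4 Conclusion

The best achievable guarantee for the two-sided score depends on where the structure is placed. Structure on the score permits coefficient one, with optimal losses $\min(k,n-k)\varepsilon$ for a mask and $n\varepsilon/4$ for AUC. Structure on the response permits ratio $1/2$ and no more. We leave open whether one ordering can attain (5) on both sides of $n/2$, and whether Theorem 4 can hold for all prefixes at once.

## References

[1] Z. Gu, J. Zhang, L. Liu, X. Cao, H. Zhang. PhaseWin: An efficient search algorithm for faithful visual attribution. arXiv:2606.18008.

[2] R. Chen et al. Less is more: Fewer interpretable region via submodular subset selection. ICLR, 2024.

[3] R. Chen et al. Interpreting object-level foundation models via visual precision search. CVPR, 2025.

[4] Z. Gu, J. Wang, H. Zhang, Y. Hu. A good initialization is all you need for faithful visual attribution. arXiv:2607.06726.

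[5] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.

[6] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.

[7] W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. arXiv:2006.09327.

[8] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. arXiv:2009.04979.

[9] A. Krause, V. Cevher. Submodular dictionary selection for sparse representation. ICML, 2010.

[10] W. Bai, J. Bilmes. Greed is still good: Maximizing monotone submodular+supermodular functions. arXiv:1801.07413.

[11] S. Mitra, M. Feldman, A. Karbasi. Submodular + concave. arXiv:2106.04769.

[12] L. Shapley. Cores of convex games. Int. J. Game Theory, 1971.

[13] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. Optimization Techniques, 1978.

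[14] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[15] M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. ICML, 2017.

[16] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.

[17] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.

[18] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput., 2014.

[19] H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.

[20] Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[21] T. Horel, Y. Singer. Maximization of approximately submodular functions. NeurIPS, 2016.

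[22] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.

[23] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

## Appendix A: Structure of the Two-sided Score

**Lemma 1 (Nested contexts).** *Under Assumption 1, $|\Delta_F(e\mid X)-\Delta_F(e\mid Y)|\le\varepsilon$ whenever $X\subseteq Y$ and $e\notin Y$. In particular, $-F$ also satisfies Assumption 1.*

*Proof.* One direction is the assumption. For the other, apply the assumption to $\bar Y-e\subseteq\bar X-e$ and use (3). ∎

**Lemma 2 (Chain certificate).** *Under Assumption 1, fix an ordering and a set $X$. For each $e\in X$, let $c_e=\Delta_F(e\mid C_e)$, where $C_e$ is any prefix not containing $e$. Then $|F(X)-c(X)|\le\varepsilon|X|$.*

*Proof.* List $X$ as $e_1,\dots,e_m$ in the given order. By (3),

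$$F(X)=F(U)-F(\bar X)=\sum_{j=1}^m\Delta_F\big(e_j\mid\bar X\cup\{e_1,\dots,e_{j-1}\}\big).$$

The $j$-th context contains every region preceding $e_j$, so it contains $C_{e_j}$. Apply Lemma 1 to each term. ∎

*Proof of Proposition 1.* Partition dominance gives $w_e\ge\underline\Delta_\Phi>\varepsilon$. If the block of $e$ contained another region, then $\Delta_F(e\mid U-e)=\Delta_R(e\mid U-e)\le\varepsilon$. By (3) the left side equals $w_e$, a contradiction.

All blocks are therefore singletons, so every gain $\Delta_F(e\mid X)$ with $e\notin X$ exceeds $\varepsilon$. By Lemma 1 it is also at least $w_e-\varepsilon$. Averaging the two bounds gives $w_e/2$. ∎

We use three published facts about a submodular function $h$, which need not be monotone.

- **(F1)** $\tilde h$ is concave along every nonnegative direction [22].
- **(F2)** $\tilde h(x)\ge\int_0^1h(\{e:x_e\ge\theta\})\,d\theta$ [23].
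- **(F3)** If $x(U)=k$, randomized pipage rounding returns a $k$-set $Y$ with $\mathbb E\,h(Y)\ge\tilde h(x)$, without evaluating $h$ [22].

**Lemma 3 (Insertion–deletion inequality).** *Let $h$ be submodular and put $v_h(x)=\nabla\tilde h(x)+d_h(x)$. For all $x\in[0,1]^U$ and $O\subseteq U$,*

$$v_h(x)\cdot(\mathbf 1_O-x)\ge h(O)+h(\varnothing)+h(U)-h(\bar O)-2\tilde h(x).$$

*Proof.* Write $d=d_h(x)$ and $L_\theta=\{e:x_e\ge\theta\}$. Telescoping gives $d(L_\theta)=h(U)-h(\bar L_\theta)$, and $\int_0^1d(L_\theta)\,d\theta=d\cdot x$.

For any set $L$, submodularity gives

$$h(L\cup O)+h(\bar L)\ge h(U)+h(O\setminus L),$$
$$h(L\cap O)+h(O\setminus L)\ge h(O)+h(\varnothing).$$

Add these for $L=L_\theta$ and integrate over $\theta$. By (F2),

$$\tilde h(x\vee\mathbf 1_O)+\tilde h(x\wedge\mathbf 1_O)\ge h(O)+h(\varnothing)+d\cdot x.$$

Apply (F1) on the segments from $x$ to $x\vee\mathbf 1_O$ and to $x\wedge\mathbf 1_O$. The left side is then at most $2\tilde h(x)+\nabla\tilde h(x)\cdot(\mathbf 1_O-x)$. Hence

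$$v_h(x)\cdot(\mathbf 1_O-x)\ge h(O)+h(\varnothing)+d(O)-2\tilde h(x).$$

Finally, $d_{e_j}\ge\Delta_h(e_j\mid\bar O\cup\{e_{j+1},\dots,e_n\})$ for $e_j\in O$. These lower bounds telescope to $d(O)\ge h(U)-h(\bar O)$. ∎

## Appendix B: Proofs of the Main Theorems

### B.1 Target Cardinality

*Proof of Theorem 1.* The initial keys cost $n$ evaluations. Each test costs one more, since $F(S)$ is stored. Exactly $n$ tests succeed. A failed test lowers $c_e$ by more than $\eta$, while Lemma 1 keeps $c_e\ge w_e-\varepsilon$. Each region thus fails at most $\varepsilon/\eta$ times, which proves the cost bound.

Let $c$ be the vector of final keys. An accepted region has the largest remaining key, and keys never increase. Therefore $c_{\pi_1}\ge\dots\ge c_{\pi_n}$. Each key is a gain at a prefix not containing its region, so Lemma 2 applies to $c$.

Write $P=P_k^\pi$ and let $O$ be an optimal $k$-set. Then $c(P)\ge c(O)$ and $c(\bar P)\le c(\bar O)$. The acceptance rule and Lemma 2 give

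$$F(P)\ge c(P)-k\eta\ge c(O)-k\eta\ge F(O)-k(\varepsilon+\eta).$$

By (3) and two more uses of Lemma 2,

$$F(O)-F(P)=F(\bar P)-F(\bar O)\le c(\bar P)-c(\bar O)+2(n-k)\varepsilon\le2(n-k)\varepsilon.$$

This proves (4), and also (5) for $k\le n/2$.

By Lemma 1, the whole argument applies to $-F$. It gives $F(P^{\pi'}_{n-k})\le F(\bar O)+(n-k)(\varepsilon+\eta)$. Taking complements proves (5) for $k>n/2$.

Now let $F$ be partition-dominant and $\eta=\delta w_{\min}/2$. Proposition 1 gives $\varepsilon/\eta\le2/\delta$ and $m_k\eta\le\delta kw_{\min}/2\le\delta F(S_k)$. Substituting into (5) proves (6). ∎

*Proof of Corollary 1.* Write $S=S_k^{\rm PW}$ and extend its order arbitrarily to $U$. Match an optimal $k$-set $O$ bijectively to the steps $1,\dots,k$, sending each element of $O\cap S$ to its own step.

Suppose $e$ is matched to step $i$. If $e$ was not deleted earlier, put $c_e=\Delta_F(e\mid S^{\rm PW}_{i-1})\le g_i/\kappa_1$. If it was deleted at step $j<i$, put $c_e=\Delta_F(e\mid S^{\rm PW}_{j-1})\le\rho_{\rm del}g_j\le\rho_{\rm del}F(S)$. All gains are nonnegative, so Lemma 2 yields

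$$F(O)-k\varepsilon\le c(O)\le(1/\kappa_1+k\rho_{\rm del})F(S).\qquad∎$$

### B.2 Full-order AUC

*Proof of Theorem 2.* If $\varepsilon=0$, sorting by $w$ is optimal. Otherwise rescale so that $\varepsilon=1$, and put $N(X)=F(X)-w(X)$. This function satisfies (3) and the conclusion of Lemma 1, and its gains lie in $[-1,1]$. Consequently $\tilde N(x)+\tilde N(\mathbf 1-x)=N(U)$. A monotone coupling also gives $|\partial_e\tilde N(x)-\partial_e\tilde N(y)|\le1$ for $x\le y$.

*Linearization.* Let $I(x)=\int_0^1\nabla\tilde N(sx)\,ds$, so that $I(x)\cdot x=\tilde N(x)$. For any set $O$,

$$N(O)=N(U)-N(\bar O)=\int_0^1\nabla\tilde N(\mathbf 1_{\bar O}+s\mathbf 1_O)\cdot\mathbf 1_O\,ds .$$

Since $sx\le\mathbf 1_{\bar O}+s\mathbf 1_O$, it follows that $|N(O)-I(x)\cdot\mathbf 1_O|\le|O|$.

Define $u_j(x)=I(x)$ for $j\le n/2$, and $u_j(x)=I(\mathbf 1-x)$ otherwise. For $|O|=j$ we obtain

$$N(O)-\tilde N(x)\le u_j(x)\cdot(\mathbf 1_O-x)+m_j. \tag{7}$$

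When $j>n/2$, this follows by rewriting the left side as $\tilde N(\mathbf 1-x)-N(\bar O)$.

An unbiased estimate of $I(x)$ in $[-1,1]^U$ costs $n+1$ evaluations. Draw $s$ uniformly from $[0,1]$, draw $X\sim sx$, and evaluate $N$ at $X$ and its $n$ neighbors.

*Feasible region.* Sort the weights as $w_{(1)}\ge\dots\ge w_{(n)}$. Let $K$ consist of the doubly stochastic matrices $(z_{ei})$ with $z_{ei}=0$ whenever $|w_e-w_{(i)}|>2$. We identify orderings with permutation matrices and put $z^k_e=\sum_{i\le k}z_{ei}$.

We claim that an optimal ordering $\sigma$ lies in $K$. If $w_e>w_{e'}+2$, then $e$ precedes $e'$, since otherwise swapping them strictly improves every prefix that changes. Thus $w_{\sigma_i}>w_{(i)}+2$ would force at least $n-i+1$ regions to follow position $i$. Similarly, $w_{\sigma_i}<w_{(i)}-2$ would force at least $i$ regions to precede it. Both are impossible.

*Optimization.* Let $k'$ denote $k$ rounded down to a multiple of $\lceil\delta n\rceil$. Then $0\le k-k'\le\delta n$, and $k'$ takes at most $1+1/\delta$ values. Define the linear maps

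$$W(z)=\frac1n\sum_{k=1}^nw\cdot z^k,\qquad Lz=(z^{k'})_{k=1}^n.$$

On sequences of vectors, use the inner product $\langle a,b\rangle=\frac1n\sum_ka_k\cdot b_k$ and its norm.

Start at the ordering $z_1$ sorted by $w$, which maximizes $W$ on $K$. For $t=1,\dots,T=\lceil\delta^{-2}\rceil$, form an unbiased estimate $g_t$ of $(u_{k'}(z_t^{k'}))_k$, using one sample for each distinct $k'$. Then take the proximal step

$$z_{t+1}\in\arg\max_{z\in K}\Big\{W(z)+\langle g_t,Lz\rangle-\tfrac{\sqrt T}{2}\|L(z-z_t)\|^2\Big\}.$$

This is a concave quadratic program and needs no evaluations. The total cost is $O(n/\delta^3)$.

Put $D_t=\|L(\sigma-z_t)\|^2\le n$. First-order optimality gives

$$W(\sigma-z_{t+1})+\langle g_t,L(\sigma-z_{t+1})\rangle\le\tfrac{\sqrt T}2\big(D_t-D_{t+1}-\|L(z_{t+1}-z_t)\|^2\big).$$

Since $\|g_t\|^2\le n$, we also have

$$\langle g_t,L(z_{t+1}-z_t)\rangle\le\tfrac n{2\sqrt T}+\tfrac{\sqrt T}2\|L(z_{t+1}-z_t)\|^2 .$$

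Add the two inequalities, sum over $t$, and use $W(z_1)\ge W(z_{T+1})$. The result is

$$\frac1T\sum_{t=1}^T\big[W(\sigma-z_t)+\langle g_t,L(\sigma-z_t)\rangle\big]\le\frac n{\sqrt T}\le\delta n .$$

Let $z=z_t$ for a uniformly random $t$. Taking expectations and applying (7) gives

$$\mathbb E\Big[W(\sigma-z)+\frac1n\sum_k\big(N(P^\sigma_{k'})-\tilde N(z^{k'})\big)\Big]\le\delta n+\frac1n\sum_km_{k'}.$$

Each of $N(P_k^\sigma)$, $\tilde N(z^k)$ and $m_k$ is 1-Lipschitz in $k$. Replacing $k'$ by $k$ therefore costs at most $3\delta n$. As $\sum_km_k=\lfloor n^2/4\rfloor$, we conclude that

$$\mathbb E\,\frac1n\sum_k\tilde F(z^k)\ge\mathrm{AUC}^\star-\big(\tfrac14+4\delta\big)n. \tag{8}$$

*Rounding.* Each region $e$ independently draws a position $i_e$ from its row of $z$. Let $\pi$ sort the regions by increasing $i_e$. The set $X_k=\{e:i_e\le k\}$ is a prefix of $\pi$, and $X_k\sim z^k$.

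Suppose $w_e>w_{(k)}+4$. Then $w_{(i_e)}>w_{(k)}+2$. Hence $i_e<k$, and $e$ precedes every region of weight at most $w_{(k)}$. So $e$ belongs to both $X_k$ and $P_k^\pi$. Symmetrically, a region with $w_e<w_{(k)}-4$ belongs to neither.

Every region in the difference of these two nested sets thus has all its $F$-gains within $5$ of $w_{(k)}$. Therefore

$$F(P_k^\pi)\ge F(X_k)+w_{(k)}(k-|X_k|)-5\,\big|k-|X_k|\big| .$$

Given $z$, the size $|X_k|$ has mean $k$ and variance at most $n/4$. Hence $\mathbb E[F(P_k^\pi)\mid z]\ge\tilde F(z^k)-\frac52\sqrt n$. Together with (8), this proves the theorem. ∎

### B.3 Structured Responses

*Proof of Theorem 4.* Each scan and each iteration costs $O(n)$ evaluations, which gives the cost bound. Since $G$ is monotone, $F$ is monotone and $F\ge G\ge\Psi\ge0$.

Let $V=\mathrm{OPT}_k=F(O)$ with $|O|=k$. The claim is trivial if $V\le4k\varepsilon$, so assume $V>4k\varepsilon$. Subadditivity and the residual bound give

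$$2\Psi(O)\ge\Psi(O)+\Psi(U)-\Psi(\bar O)\ge V-2k\varepsilon>V/2. \tag{9}$$

*Scale.* Step 1 is the estimation scan of [7, 8], which we check in the presence of $R$. Every $e\notin Z$ has $\Delta_\Psi(e\mid Z)\le\Gamma/k$. Hence $\Psi(O)\le2\Gamma$, and (9) gives $V<8\Gamma$.

If $|Z|\le k$, then $\Gamma\le V$. Otherwise let $Z'$ be the last $k$ regions added. They multiply the value by at least $(1+1/k)^k\ge2$, so

$$\Gamma/2\le G(Z)-G(Z\setminus Z')\le\Psi(Z')+k\varepsilon\le5V/4 .$$

In both cases, $V/(\delta k)<\tau\le20V/(\delta k)$.

The first $j=\min(|A|,k)$ regions of $A$ have $G$-value between $j\tau$ and $V$. Thus $j<\delta k$, which forces $|A|<\delta k$. Every $e\notin A$ has $\Delta_\Psi(e\mid A)<\tau$, and $\varepsilon<V/(4k)<\tau$. All gains of $H$ therefore lie in $[0,2\tau]$, and $0\le\gamma v_{t,e}\le\delta$.

*Regret.* Put $o=\mathbf 1_O$ and

$$D(a\|b)=\sum_e\big(a_e\ln(a_e/b_e)-a_e+b_e\big)\ge0.$$

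Fix $t$, and write $y_e=x_{t,e}\exp(\gamma v_{t,e})$ and $x'=x_{t+1}$. Since $o(U)=x'(U)$,

$$D(o\|y)-D(o\|x')-D(x'\|y)=\sum_e(o_e-x'_e)\ln\frac{x'_e}{a_ty_e}\ge0 .$$

Indeed, a term can be nonzero only if $x'_e=1$, and then both factors are nonpositive. Using $\exp(s)-1\le(1+\delta)s$ for $0\le s\le\delta$, we get

$$D(o\|x_{t+1})\le D(o\|y)\le D(o\|x_t)-\gamma\,v_t\cdot\big(o-(1+\delta)x_t\big).$$

Since $D(o\|x_1)=k\ln(n/k)$, summing over $t$ yields

$$\frac1T\sum_{t=1}^Tv_t\cdot\big(o-(1+\delta)x_t\big)\le\frac{4\tau k\ln(n/k)}{\delta T}\le\delta V. \tag{10}$$

*Value.* Let $h(X)=\Psi(A\cup X)$. Monotonicity gives $h(O)\ge\Psi(O)$, and subadditivity gives $h(\bar O)-h(\varnothing)\le\Psi(\bar O)$. Apply Lemma 3 to $O$, using (9), and then to $\varnothing$:

$$v_h(x)\cdot(o-x)\ge V-2k\varepsilon-2\tilde h(x),\qquad v_h(x)\cdot x\le2\tilde h(x).$$

Given $x_t$, the mean of $v_t$ is $v_h(x_t)$ plus a residual vector in $[0,2\varepsilon]^U$. Hence

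$$\mathbb E\big[v_t\cdot(o-(1+\delta)x_t)\mid x_t\big]\ge V-2k\varepsilon-2(1+\delta)\big(\tilde h(x_t)+k\varepsilon\big).$$

Combining this with (10) and (F3), for uniformly random $t$ we obtain

$$\mathbb E\,\Psi(A\cup Y)\ge\mathbb E\,\tilde h(x_t)\ge\frac{1-\delta}{2(1+\delta)}V-2k\varepsilon .$$

By submodularity, the mean of $\Psi$ over the $j$-subsets of $A\cup Y$ is concave in $j$, and it vanishes at $j=0$. Since $k\le|A\cup Y|\le(1+\delta)k$, the last step loses at most a factor $1+\delta$. Thus

$$\mathbb E\,G(S)\ge\frac{1-\delta}{2(1+\delta)^2}V-2k\varepsilon\ge\frac{1-3\delta}{2}V-2k\varepsilon .\qquad∎$$

## Appendix C: Necessity of the Losses

*Proof of Theorem 3.* Take $m=m_k$ for (a) and $m=\lfloor n/2\rfloor$ for (b). Fix $m$ disjoint pairs of regions. Independently in each pair, give a uniformly random member the sign $s_e=+1$ and the other $s_e=-1$. Unpaired regions have $s_e=0$. With $M=\varepsilon(1+2/\kappa_1)$, define

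$$\phi(a)=\operatorname{sign}(a)\max\{|a|-t(m),0\},\qquad F(X)=M|X|+\varepsilon\,\phi(s(X)).$$

Since $\phi$ is odd and $s(U)=0$, we have $F(X)+F(\bar X)=F(U)$. So $F$ is the score (1) of $G=F/2$.

Let $U^-$ be the set of negative regions. Use singleton blocks and put

$$\Phi(X)=M|X|-\varepsilon|X\cap U^-|,\qquad R(X)=\varepsilon\big(\phi(s(X))+|X\cap U^-|\big).$$

The function $\Phi$ is modular, with $\kappa_1\underline\Delta_\Phi=2\varepsilon$. As $\phi$ is nondecreasing and 1-Lipschitz, $0\le\Delta_R\le\varepsilon$. Hence $F$ is partition-dominant.

Fix the random bits of the algorithm and run it on $F_0(X)=M|X|$ and $G_0=F_0/2$. Its queries, together with its output set or output prefixes, form at most $Q+n$ sets that do not depend on $s$. For each such $X$, the value $s(X)$ is a sum of at most $m$ independent signs. Hoeffding's inequality gives

$$\Pr\big[|s(X)|>t(m)\big]\le2\exp\big(-t(m)^2/(2m)\big)=\frac p{Q+n}.$$

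With probability at least $1-p$, the functions $F$ and $F_0$ agree on all these sets, and the two runs coincide. By averaging, some fixed $s$ has this property with probability at least $1-p$ over the random bits.

Now order the positive regions first, the unpaired regions next and the negative regions last. The $j$-th prefix has sign sum $\min(m,m_j)$, so its value is at least $Mj+\varepsilon(\min(m,m_j)-t(m))$. Taking $j=k$ proves (a). Averaging over $j$ proves (b).

For (c), fix any $M>0$ and run the algorithm on $F_0$ and $G_0$, obtaining $S$. There is a vector $z$ with $\|z\|_\infty=1$ that is orthogonal to $\mathbf 1$ and to the indicators of the at most $n-2$ queries. Choose its sign so that $z(S)\le0$.

The modular score $F(X)=M(|X|+z(X)/2)$, with $G=F/2$, has positive weights and produces the same answers. The prefix sums of $z$, sorted decreasingly, form a concave sequence. It vanishes at $0$ and $n$ and has maximum $\|z\|_1/2\ge1$, so its $k$-th term is at least $1/n$. The loss is therefore at least $M/(2n)$, and $M$ is arbitrary. ∎

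*Proof of Theorem 5.* Put $b=\lceil\delta k\rceil$ and draw a uniformly random $k$-set $O$. Define

$$G_0(X)=\min\{|X|,\,n-k\},\qquad G_O(X)=\min\{|X|,\ n-k,\ n-2k+b+|X\cap O|\}.$$

The function $G_O$ is the rank function of a laminar matroid. Its independent sets have at most $n-k$ elements, of which at most $n-2k+b$ lie outside $O$. Hence $G_O$ is monotone submodular. Its score at $O$ is

$$k+(n-k)-(n-2k+b)=2k-b .$$

In contrast, the score of $G_0$ equals $|S|$ on every set $S$ with $|S|\le k$.

Fix $X$ and put $Y=\bar X$. The values $G_O(X)$ and $G_0(X)$ differ exactly when $|Y\cap O|>b+\max\{|Y|-k,0\}$. In that case, a fixed subset of $Y$ of size $\min(|Y|,k)$ contains more than $b$ elements of $O$. The probability of this event is at most

$$\binom kb\Big(\frac kn\Big)^b\le\Big(\frac{\mathrm ek^2}{bn}\Big)^b\le\Big(\frac{\mathrm e}6\Big)^b\le2^{-\delta k}.$$

Fix the random bits and run the algorithm on $G_0$, obtaining $S$. Take a union bound over its $Q$ queries and the sets $S$ and $\bar S$. With probability at least $1-(Q+2)2^{-\delta k}$, the run on $G_O$ is identical and the two responses agree on $S$ and $\bar S$. They always agree on $U$, so $F(S)\le k$. Averaging fixes a set $O$ for which the same probability bound holds over the random bits. ∎
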